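# THE TOTAL MASS OF THE HORVITZ–THOMPSON KERNEL DENSITY ESTIMATOR UNDER ARBITRARY MISSINGNESS

Claude

*Autonomous unpublished manuscript*

## Summary

The Horvitz–Thompson kernel density estimator for an incomplete response need not integrate to one. We ask how large its integral can be, over all $2^n$ patterns of missingness, when the propensity scores are Nadaraya–Watson estimates with a normal kernel and bandwidth $h$. Suppose that the $d$ auxiliary variables are sampled from a density $f$, with $h\to0$ and $nh^d\to\infty$. The largest integral then tends to one. If $f$ has finite Fisher information $I(f)$ and $\{f>0\}$ has finite volume $|S|$, the largest integral exceeds one by an amount asymptotic to
$$\frac{I(f)}{8}h^2+\frac{\kappa_d|S|}{4nh^d},$$
where $\kappa_d$ is an explicit constant. The first term also applies on unbounded supports, under a tail condition. It follows from the limit that, for responses missing at random with almost surely positive propensity score, the untrimmed weights are consistent in mean. This needs neither smoothness nor a uniform lower bound on the score.

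*Key words:* Fisher information; Horvitz–Thompson estimator; inverse probability weighting; missing data; Nadaraya–Watson estimator.

## 1. Introduction

When a response is missing for some subjects, it is common to weight each observed response by the reciprocal of its estimated probability of being observed. The weights should restore the original sample size, but they seldom do so exactly. If their sum is too large, an estimated proportion can exceed one, and so can the integral of an estimated density. Robins *et al.* (2007) discuss this loss of boundedness.

Dubnicka (2009) used such weights to estimate the density of an incomplete response, with the probabilities estimated by kernel regression on auxiliary variables. She denoted the sum of the weights by $n^*$, and observed that in practice it stays near the sample size $n$ unless some respondent has a very small estimated probability. We ask how far above $n$ it can be when nothing is assumed about which subjects respond.

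Large-sample theory for this estimator treats one regular missingness mechanism at a time. Dubnicka (2009), following Qi, Wang & Prentice (2005), requires the propensity score and the auxiliary density to be smooth and bounded away from zero. Baraket *et al.* (2026) work under conditions of the same kind for compositional responses. When the propensity score approaches zero, inverse weights can have heavy tails and are often trimmed (Ma & Wang 2020).

Bounds that hold for every pattern follow from the covering arguments of distribution-free regression (Stone 1977; Devroye & Wagner 1980; Spiegelman & Sacks 1980; Devroye & Krzyżak 1989). These give $n^*\le Cn$, with $C$ depending on the kernel and the dimension. For the indicator of a ball, Aldaz (2019) identified the best constant in the underlying inequality. Leinster & Meckes (2016) solved a related unweighted maximization problem for similarity matrices. These results do not show that the largest possible value of $n^*/n$ tends to one. For the normal kernel we prove that it does, and we find the rate and the constants. We know of no earlier result of this kind.

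Let $y_i$ be the response and $x_i\in\mathbb R^d$ the auxiliary vector of subject $i$, for $i=1,\dots,n$. Put $r_i=1$ if $y_i$ is observed and $r_i=0$ otherwise. Write $\phi_\sigma$ for the density of $d$ independent $N(0,\sigma^2)$ variables. When the $x_i$ are random, their density is $f$, and $S=\{f>0\}$ has Lebesgue measure $|S|$. The Fisher information is $I(f)=4\int|\nabla\sqrt f|^2$. It is finite precisely when $\sqrt f$ belongs to the Sobolev space $H^1(\mathbb R^d)$.

## 2. The mass of Horvitz–Thompson-type kernel density estimators

The Nadaraya–Watson propensity estimates and the resulting density estimator are
$$\hat\pi_i=\frac{\sum_{j=1}^n r_j\phi_h(x_i-x_j)}{\sum_{j=1}^n\phi_h(x_i-x_j)},\qquad
\hat g_b^{\rm HT}(y)=\frac1n\sum_{i:r_i=1}\frac{k_b(y-y_i)}{\hat\pi_i},$$
where $k_b$ is a probability density kernel with bandwidth $b$. The integral of $\hat g_b^{\rm HT}$ is $n^*/n$, where $n^*=\sum_{i:r_i=1}1/\hat\pi_i$. The modified estimator $\hat g_b^{\rm HTM}$ has $n^*$ in place of $n$, so its $L^1$ distance from $\hat g_b^{\rm HT}$ is $|n^*/n-1|$.

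Our object of study is
$$M_n=\max_{r\in\{0,1\}^n}\frac{n^*}{n}.$$
This depends only on the auxiliary data and $h$. Complete response gives $M_n\ge1$. The inequality $n^*\le nM_n$ holds whether the responses are missing at random, missing non-ignorably, or deleted after inspection of the whole sample.

### 2.1. Estimating the largest mass

The maximization can be replaced by an integral. Define
$$\mathcal E_h(v)=\frac12\iint\phi_h(z-z')\{v(z)-v(z')\}^2\,dz\,dz',$$
and put
$$\hat f(z)=\frac1n\sum_{i=1}^n\phi_{h/\sqrt2}(z-x_i),\qquad D_n=\mathcal E_h\big(\hat f^{1/2}\big).$$
Thus $D_n$ measures, in squared Hellinger distance, how much an ordinary density estimate of the auxiliary variables changes under a random shift of size $h$. We show that $M_n-1\le2^dD_n$ for every data set. Under the conditions of Theorem 2, the ratio $(M_n-1)/D_n$ tends to one in probability.

### 2.2. Bandwidth selection

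Suppose that $I(f)$ and $|S|$ are finite, $h\to0$ and $nh^d\to\infty$. Theorem 2 shows that $M_n-1$ is asymptotic to
$$\frac{I(f)}8h^2+\frac{\kappa_d|S|}{4nh^d},\qquad \kappa_d=(1-2^{-d/2})\phi_1(0).\tag{1}$$

The first term is approached by propensity scores roughly proportional to $f^{-1/2}$. Its form is suggested by a formal Taylor expansion and the variational formula of Donsker & Varadhan (1975). Such an expansion says nothing about patterns that vary on the scale of $h$, and these produce the second term. They have lower response rates wherever the sample happens to be crowded.

Expression (1) is smallest at
$$h_0=\left\{\frac{d\kappa_d|S|}{nI(f)}\right\}^{1/(d+2)},$$
where it equals $(d+2)I(f)h_0^2/(8d)$. The best rate in this range of bandwidths is therefore $n^{-2/(d+2)}$.

It also follows that $n^{1/2}E(M_n-1)\to0$ if and only if $nh^4\to0$ and $nh^{2d}\to\infty$. This is exactly condition (a3) of Dubnicka (2009) for a second-order kernel. It can be met only when $d=1$.

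## 3. Numerical results

The values in this section are evaluations of the leading terms, not simulation results.

For the biweight density $f(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, we have $I(f)=10$, $|S|=2$ and $\kappa_1\approx0.1168$. With $n=300$, expression (1) takes the following values.

| $h$ | First term | Second term | Sum |
|---|---|---|---|
| 0.020 | 0.0005 | 0.0097 | 0.0102 |
| $h_0=0.0427$ | 0.0023 | 0.0046 | 0.0068 |
| 0.100 | 0.0125 | 0.0019 | 0.0144 |
| 0.200 | 0.0500 | 0.0010 | 0.0510 |

At $h_0$, the leading-order excess of $n^*$ over 300 is about two subjects.

The simulations of Dubnicka (2009) use $x=\rho y+(1-\rho^2)^{1/2}x^*$, with $x^*$ standard normal and independent of $y$. Convolution does not increase Fisher information, so $I(f)\le1/(1-\rho^2)$ for each of her response distributions. In her normal case $x$ is itself normal, with standard deviation $\sigma$, say. The rule $h=1.06\sigma n^{-1/5}$ then gives a leading excess of $0.14n^{-2/5}$, or 1.4% at $n=300$.

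## 4. Theoretical details

Put
$$N=nh^d,\qquad \tau_n=\int\min(f,1/N).$$
The following conditions will be used.

(c1) The $x_i$ are independent with density $f$. The bandwidth is non-random, $h\to0$ and $N\to\infty$.

(c2) $I(f)<\infty$.

(c3) $|S|<\infty$.

(c4) $\tau_n=o(h^2)$.

Condition (c4) allows unbounded supports. Since $\tau_n\le CR^d/N+\Pr(|x_1|>R)$ for all $R>0$, it holds whenever $h\asymp n^{-1/(d+4)}$ and $E|x_1|^d<\infty$.

**Theorem 1.** *For all $x_1,\dots,x_n\in\mathbb R^d$ and all $h>0$,*
$$1\le M_n\le1+2^dD_n\le1+2^{d-3}h^2I(\hat f).$$
*If the $x_i$ are independent with any density $f$, and $h$ is non-random, then*
$$E(M_n-1)\le C_d\{\mathcal E_h(\sqrt f)+\tau_n\},$$
*where $C_d$ depends only on $d$. In particular, $EM_n\to1$ under* (c1).

The main result gives the exact size of the excess.

**Theorem 2.** *Assume* (c1) *and* (c2). *Assume also either* (c3), *with $\gamma_n$ given by* (1), *or* (c4), *with $\gamma_n=I(f)h^2/8$. Then*
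$$E|M_n-1-\gamma_n|=o(\gamma_n),\qquad E|D_n-\gamma_n|=o(\gamma_n).$$
*Under* (c4), *for each $\eta>0$ there is a fixed smooth propensity score, bounded away from zero, for which independent responses give*
$$\liminf_{n\to\infty} h^{-2}E(n^*/n-1)\ge I(f)/8-\eta.$$

Thus, under (c4), ordinary missing-at-random mechanisms come arbitrarily close to the worst case.

Control of the sum of the weights also controls the weights themselves. Let $\hat g_b^{\rm HTt}$ be the estimator computed from the true scores $\pi_i=\pi(x_i)=\Pr(r_i=1\mid x_i)$.

**Corollary.** *Suppose that the $(x_i,y_i,r_i)$ are independent and identically distributed, that* (c1) *holds, and that $\pi(x_1)>0$ almost surely. Then*
$$E\bigg(\frac1n\sum_{i:r_i=1}\Big|\frac1{\hat\pi_i}-\frac1{\pi_i}\Big|\bigg)\to0.$$
*Consequently $E|n^*/n-1|\to0$ and $E\sup_b\int|\hat g_b^{\rm HT}-\hat g_b^{\rm HTt}|\to0$.*

The corollary covers logistic propensity scores with normal auxiliary variables. These appear in the simulations of Dubnicka (2009), but are not bounded away from zero.

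Theorem 1 and the corollary are proved in Appendix I, and Theorem 2 in Appendix II.

## 5. Discussion

With a normal kernel, very small estimated propensity scores cannot by themselves make $n^*$ much larger than $n$. The possible excess is set by the auxiliary design and the bandwidth. There is no corresponding lower bound over all patterns, because nonrespondents far from every respondent contribute almost nothing to $n^*$.

The kernel matters. Take equally spaced points on a line, a uniform kernel covering $k$ neighbours on each side, and let every $(k+1)$th subject respond. Each interior respondent has weight $2k+1$. Hence $n^*/n\to(2k+1)/(k+1)$, which is nearly two for large $k$, although the design is flat.

Theorem 2 is restricted to continuous auxiliary variables, non-random bandwidths and finite Fisher information. The last restriction excludes densities that jump at the edge of their support. If $\sqrt f$ is bounded and of bounded variation and $|S|<\infty$, Theorem 1 still gives $E(M_n-1)=O(h+1/N)$, but we have not found the constant in that case. Local likelihood estimates of the propensity score are not covered.

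## Appendix I: Results for a fixed sample

Norms and inner products are those of $L^2(\mathbb R^d)$ unless otherwise marked. Let $K$, $L$ and $J$ denote convolution with $\phi_h$, $\phi_{h/\sqrt2}$ and $\phi_{h/2}$, so that $K=L^2$ and $L=J^2$. Put $\varphi=\phi_{h/\sqrt2}$, and note that $\varphi\le h^{-d}$.

Write $\mathcal E=\mathcal E_h$. Then $\mathcal E^{1/2}$ is a seminorm, and Fourier transformation gives
$$\mathcal E(v)=\langle v,(1-K)v\rangle\le\min\{\|v\|^2,\ h^2\|\nabla v\|^2/2\}.\tag{2}$$

Let $P_n$ be the empirical measure of the $x_i$, and put $w=(LP_n)^{1/2}$. Thus $\|w\|=1$ and $D_n=\mathcal E(w)$.

It is convenient to allow fractional responses. For nonzero $a\in[0,1]^n$, let $\mu$ place mass $a_i/n$ at $x_i$, and define
$$d\nu=\frac{d\mu}{K\mu},\qquad m(a)=\int KP_n\,d\nu,\qquad \ell=L\mu,\qquad q=\frac{\ell}{w^2},\qquad s=\frac\ell w.$$
Then $m(r)=n^*/n$ and $\min_i a_i\le q\le1$. A prime on a function denotes evaluation at $z'$ instead of $z$.

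The following identity is the basis of the paper. Its second part is the classical Schur test, or ground-state substitution, with the remainder retained.

**Lemma 1.** *We have $J\nu\le2^d$ and $L\nu\le2^d$. Put $\Lambda(z,z')=\phi_h(z-z')\,J\nu\{(z+z')/2\}$ and*
$$A=\frac12\iint\Lambda\,(w-w')^2,\qquad Q=\frac12\iint\Lambda\,\frac{(s-s')^2}{qq'}.$$
*Then*
$$m(a)=1+A-Q,\qquad \|w(L\nu-1)\|\le Q^{1/2}+(2^dA)^{1/2}.\tag{3}$$

*Proof.* Fix $z$ and put $e(x)=\exp(-|x-z|^2/h^2)$. Since $|x-x'|^2\le2|x-z|^2+2|x'-z|^2$,
$$K\mu(x)\ge\phi_h(0)\,e(x)\int e\,d\mu.$$
Also $\phi_{h/2}(x-z)=2^d\phi_h(0)e(x)^2$. Dividing and integrating with respect to $\mu$ gives $J\nu(z)\le2^d$. Hence $L\nu=J(J\nu)\le2^d$.

Multiplication of normal densities gives $\int\varphi(x-z)\varphi(x-z')\,d\nu(x)=\Lambda(z,z')$. A variance is half the mean squared difference of two independent copies, so
$$A=\int\{L(w^2)-(Lw)^2\}\,d\nu=m(a)-\int(Lw)^2\,d\nu.\tag{4}$$

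For $v\in L^2$, the relation $L\ell=K\mu$ gives
$$\int (L\ell)\,L(v^2/\ell)\,d\nu=\int L(v^2/\ell)\,d\mu=\|v\|^2.$$
Therefore, on expanding the square on the right,
$$\|v\|^2-\int(Lv)^2\,d\nu=\frac12\iint\Lambda\,\frac{(v\ell'-v'\ell)^2}{\ell\ell'}\ge0.\tag{5}$$
For $v=w$ the right side is $Q$. Together with (4), this proves the identity in (3).

Define $\mathcal Tv=L\{(Lv)\nu\}$. This operator is symmetric, and $0\le\mathcal T\le1$ by (5). Thus
$$\|w-\mathcal Tw\|^2\le\langle w,(1-\mathcal T)w\rangle=Q.$$
By the Cauchy–Schwarz inequality,
$$\{\mathcal Tw(z)-w(z)L\nu(z)\}^2\le2^d\int\varphi(z-x)\{Lw(x)-w(z)\}^2\,d\nu(x).$$
By (4), the right side has integral $2^dA$. The inequality in (3) follows. ∎

**Proof of Theorem 1.** Lemma 1 gives $m(r)\le1+A\le1+2^dD_n$ for every nonzero pattern. By (2), $D_n\le h^2I(\hat f)/8$.

For random data, put $u=\sqrt f$ and $\bar w=(Lf)^{1/2}$. The triangle inequality in $L^2\{\varphi(z-x)\,dx\}$ gives
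$$\|\bar w-u\|^2\le\iint\varphi(z-x)\{u(x)-u(z)\}^2\,dx\,dz=2\langle u,(1-L)u\rangle\le2\mathcal E(u).$$
Since $Ew^2=\bar w^2$ and $\operatorname{var}(w^2)\le\bar w^2/N$,
$$E(w-\bar w)^2\le\min(2\bar w^2,1/N)\le4\min(f,1/N)+4(\bar w-u)^2.\tag{6}$$
Consequently
$$E\|w-u\|^2\le8\tau_n+10\|\bar w-u\|^2.\tag{7}$$
Now use $D_n\le2\mathcal E(u)+2\|w-u\|^2$. Under (c1), both $\mathcal E(u)$ and $\tau_n$ tend to zero by dominated convergence. ∎

**Proof of the corollary.** Condition on $x_1$, and average $\phi_h(x_1-x_j)$ and $r_j\phi_h(x_1-x_j)$ over $j\ge2$. For almost every $x_1$, the means of these averages tend to $f(x_1)$ and $\pi(x_1)f(x_1)$, and their variances are $O(1/N)$. The terms with $j=1$ contribute $O(1/N)$. Hence $\hat\pi_1\to\pi_1$ in probability.

Put $Z_n=r_1/\hat\pi_1$ and $Z=r_1/\pi_1$, both taken as zero if $r_1=0$. Then $EZ=1$ and $EZ_n=E(n^*/n)\le EM_n$. As in Scheffé's lemma,
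$$E|Z_n-Z|\le2E(Z-Z_n)_++EM_n-1\to0.$$
The first assertion follows by exchangeability. The others follow from the law of large numbers and $\int k_b=1$. ∎

The next lemma converts fractional responses into actual ones. Let $O_n$ be the number of occupied cubes in a fixed grid of side $h$.

**Lemma 2.** *Fix the $x_i$. Let the $r_i$ be binary random variables with means $a_i\ge\alpha>0$. Suppose that, for some $\theta\ge0$ and all $i$,*
$$\beta_i:=\sum_j\phi_h(x_i-x_j)\operatorname{cov}(r_i,r_j)\le\theta\phi_h(0).$$
*Then $E(n^*/n)\ge m(a)-e^{d/2}\alpha^{-2}\theta\,O_n/n$.*

*Proof.* Let $\mu_r$ and $\mu$ correspond to $r$ and $a$. Given $r_i=1$, the mean of $K\mu_r(x_i)$ is $K\mu(x_i)+\beta_i/(na_i)$. By Jensen's inequality and the tangent bound for $t\mapsto1/t$,
$$E\frac{r_i}{K\mu_r(x_i)}\ge\frac{a_i}{K\mu(x_i)}-\frac{\beta_i}{n\{K\mu(x_i)\}^2}.$$
Multiply by $KP_n(x_i)/n$ and sum. As $K\mu\ge\alpha KP_n$, the subtracted terms total at most
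$$\frac{\theta\phi_h(0)}{\alpha^2n^2}\sum_i\frac1{KP_n(x_i)}.$$
If the cube containing $x_i$ holds $k$ sample points, then $KP_n(x_i)\ge e^{-d/2}\phi_h(0)k/n$. Summing cube by cube gives the result. ∎

## Appendix II: Results for large samples

We prove Theorem 2. Write $\gamma=\gamma_n$, let $P$ be the distribution with density $f$, and retain $u$ and $\bar w$ from Appendix I. Constants $C$ do not depend on $n$.

In both cases of the theorem, $h^2+\tau_n=O(\gamma)$. Also, for each $c>0$,
$$|\{f>1/N\}|\le N\tau_n,\qquad \int\frac{f}{(1+cNf)^2}=o(\gamma),\qquad \int_{f\le1/N}f=o(\gamma).\tag{8}$$
The second relation follows by dominated convergence under (c3), after multiplying by $N$. Under (c4) it follows by comparison with $\tau_n$. It implies the third.

Call a sequence of random functions $B_n$ *negligible* if it is uniformly bounded and $E\int|B_n|f\to0$. In that case $E\int|B_nv|\to0$ for every integrable $v$ that vanishes outside $S$. Translation is continuous in $L^1$, so negligibility is preserved by a shift $ht$ with $t$ fixed. It is also preserved by convolution with $G_h=h^{-d}G(\cdot/h)$, for any integrable $G$.

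*Step 1. The effect of smoothing.* For $v\in H^1$ and fixed $\sigma$,
$$h^{-1}\{v(z+ht)-v(z)\}\to t\cdot\nabla v(z)\quad\text{in }L^2\{dz\,\phi_\sigma(t)\,dt\},\tag{9}$$
and the same holds for centred differences. Moreover, $\nabla v=0$ almost everywhere on $\{v=0\}$. In particular, $\mathcal E(u)\sim h^2I(f)/8$.

We claim that, for nonnegative nonzero $v\in H^1$,
$$\|\{L(v^2)\}^{1/2}-v\|=o(h).\tag{10}$$
Put $\bar v=\{L(v^2)\}^{1/2}$ and $V=\bar v^2-(Lv)^2$. By (9), $\|Lv-v\|=o(h)$ and $V/h^2\to|\nabla v|^2/2$ in $L^1$. Now
$$(\bar v-Lv)^2=V\,\frac{\bar v-Lv}{\bar v+Lv}.$$
The fraction lies in $[0,1]$ and tends to zero almost everywhere on $\{v>0\}$. Dominated convergence proves (10).

By (7) and (10), $E\|w-u\|^2=O(\gamma)$. Under (c4), this quantity is $o(h^2)$.

For a grid cube $R$ of side $h$ and any $z\in R$, we have $P(R)\le Ch^d\bar w(z)^2$. Hence (6) and (10) give
$$\frac{EO_n}{n}\le\sum_R\min\{P(R),1/n\}\le C\int\min(\bar w^2,1/N)\le C\tau_n+o(h^2).\tag{11}$$

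*Step 2. The behaviour of $D_n$.* We show that, for every negligible $B_n$,
$$E\int|B_n|(w-u)^2=o(\gamma),\qquad E|D_n-\gamma|=o(\gamma).\tag{12}$$
Under (c4), both assertions follow from Step 1 and (2). Assume (c3).

Put $Y=N^{1/2}(w^2-\bar w^2)/\bar w$. The function $w^2$ is an average of independent variables in $[0,h^{-d}]$. Its second and fourth central moments give
$$EY^2\le1,\qquad EY^4\le3+\frac1{N\bar w^2}.$$
The measure of $S\cap\{N\bar w^2<1\}$ tends to zero. Use the second moment on that set, and Cauchy–Schwarz on the rest of $S$. This gives
$$E\int_S|B_n|Y^2\to0.\tag{13}$$

We also have
$$w-\bar w=N^{-1/2}Y\frac{\bar w}{w+\bar w},\qquad E\int_{S^c}w^2\le\|\bar w-u\|^2=o(h^2).$$
With (10) and (13), these prove the first assertion in (12). Since $\bar w/(w+\bar w)-1/2$ is negligible, they also give
$$E\big\|w-u-\tfrac12N^{-1/2}Y1_S\big\|^2=o(\gamma).$$

Let $\omega=1/u$ on $S$ and $\omega=0$ elsewhere, and define $\xi=\frac12L\{\omega(P_n-P)\}$. Bounding a variance by a second moment,
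$$E\{N^{-1/2}Y(z)-2\xi(z)\}^2\le\frac1N\int\varphi(z-x)\Big\{\frac{u(x)}{\bar w(z)}-1\Big\}^2dx=\frac2N\Big\{1-\frac{Lu(z)}{\bar w(z)}\Big\}.$$
The last bracket lies in $[0,1]$ and tends to zero almost everywhere on $S$. Outside $S$ we use $E\xi^2\le L1_S/(4N)$ and $\int_{S^c}L1_S\to0$. Thus
$$E\|w-u-\xi\|^2=o(\gamma).$$
By (2), it is enough to study
$$\mathcal E(u+\xi)=\mathcal E(u)+2\langle(1-K)u,\xi\rangle+\mathcal E(\xi).$$

The middle term equals $\int\omega\,L(1-K)u\,d(P_n-P)$. It has mean zero and variance at most $\mathcal E(u)/n=o(\gamma^2)$.

For the last term, let $\Gamma=\phi_h-\phi_{\sqrt2h}$, the kernel of $L(1-K)L$. Then $\Gamma(0)=\kappa_dh^{-d}$, and $\mathcal E(\xi)=(4n^2)^{-1}\sum_{i,j}H(x_i,x_j)$, where
$$H(x,x')=\omega(x)\omega(x')\Gamma(x-x')-\omega(x)(\Gamma*u)(x)-\omega(x')(\Gamma*u)(x')+\langle u,\Gamma*u\rangle.$$
The terms with $i\ne j$ form a degenerate $U$-statistic. Its second moment is at most
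$$Cn^{-2}\iint_{S\times S}\Gamma(x-x')^2\,dx\,dx'\le Cn^{-2}h^{-d}=o(N^{-2}).$$
The terms with $i=j$ contribute
$$\frac{\kappa_d}{4N}\cdot\frac1n\sum_i\omega(x_i)^2,$$
with an error of order $1/n$ in mean. Since $E\omega(x_1)^2=|S|$, the law of large numbers in $L^1$ completes the proof of (12).

*Step 3. The upper bound.* We show that, for any data-dependent vectors $a$,
$$EQ\to0\quad\Longrightarrow\quad E|A-D_n|=o(\gamma).\tag{14}$$

We have $EA\le2^dED_n\to0$ and $E\|w-u\|^2\to0$. Hence (3) shows that $L\nu-1$ is negligible.

To pass from $L\nu$ to $J\nu$, fix $\eta>0$. Choose a Schwartz function $G$ with $\int G=1$ and
$$|G*\phi_{1/\sqrt2}(x)-\phi_{1/2}(x)|\le\eta(1+|x|)^{-d-1}.$$
For example, let $G$ have Fourier transform $e^{|t|^2/8}\chi(t/R)$, with $R$ large. Here $\chi$ is smooth, even, compactly supported and equal to one near zero.

The bound $J\nu\le2^d$ implies that every cube of side $h$ has $\nu$-measure at most $Ch^d$. Therefore
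$$|J\nu-1|\le|G_h|*|L\nu-1|+C\eta.$$
As $\eta$ is arbitrary, $B_n=|J\nu-1|$ is negligible.

By the definition of $A$,
$$|A-D_n|\le\frac12\iint B_n(z)\{w(z+ht/2)-w(z-ht/2)\}^2\phi_1(t)\,dt\,dz.$$
Write $w=u+(w-u)$. The contribution of $u$ has mean $o(h^2)$ by (9). That of $w-u$ is at most $C\int(w-u)^2JB_n$, which has mean $o(\gamma)$ by (12). This proves (14).

Apply (14) to a pattern attaining $M_n$. As $M_n\ge1$, identity (3) gives $Q\le A$, so $EQ\to0$. It also gives $M_n-1\le A$. Hence
$$E(M_n-1-\gamma)_+=o(\gamma).\tag{15}$$

*Step 4. A nearly extremal pattern.* Fix $\alpha>0$ and a Lipschitz function $p$ with values in $[2\alpha,1/2]$. Constants may now depend on $p$ and $\alpha$.

Fix $\varepsilon\in(0,1)$ and divide $\mathbb R^d$ into cubic cells of side $\varepsilon h$, ignoring cells of probability zero. Constants $C$ will not depend on $\varepsilon$, although the $o(\gamma)$ terms may.

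For a cell $c$, let $n_c$ be its sample count, $\lambda_c=nP(c)$, and $p_c$ the value of $p$ at its centre. Call the cell *full* if $n_c\ge\lambda_c/2$. Put
$$T_c=\tfrac12p_c\big(n_c+\lambda_c1\{c\text{ is full}\}\big),\qquad a_i=\lceil T_c\rceil/n_c\quad(x_i\in c).$$
Since $\alpha n_c\le T_c\le n_c$, we have $a_i\in[\alpha,1]$.

Select $\lceil T_c\rceil$ respondents by simple random sampling in each cell, independently between cells. For $j\ne i$ in the same cell, the covariances $\operatorname{cov}(r_i,r_j)$ are nonpositive and sum to $-a_i(1-a_i)$. Also $\phi_h(0)-\phi_h(x_i-x_j)\le d\varepsilon^2\phi_h(0)/2$. Lemma 2 therefore applies with $\theta=d\varepsilon^2$, and (11) gives
$$EM_n\ge Em(a)-C\varepsilon^2\gamma.\tag{16}$$

We next prove that these fractional responses satisfy
$$E\|s-pu\|^2\le C\varepsilon\gamma+o(\gamma).\tag{17}$$
Let
$$U=\{z:\ f>1/N,\ |w-u|\le u/2,\ |\bar w-u|\le u/2\}.$$
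Outside $U$,
$$u\le2|w-u|+2|\bar w-u|+u1\{f\le1/N\}.$$
Thus $1_{U^c}$ is negligible. Since $|s-pu|\le w+u$, relations (8), (10) and (12) give $E\int_{U^c}(s-pu)^2=o(\gamma)$.

On $U$, the functions $u$, $w$ and $\bar w$ are comparable, and
$$s-pu=\frac{2\ell-p(w^2+u^2)}{2w}+\frac{p(w-u)^2}{2w}.\tag{18}$$
The function $1_U(w-u)/u$ is negligible. By (12), the square of the last term in (18) has expected integral $o(\gamma)$ over $U$.

Let $L_c(z)$ and $\hat L_c(z)$ be the averages of $\varphi(z-x)$ over $x\in c$ under $P$ and $P_n$, respectively. Take $\hat L_c=0$ for an empty cell, and let $\tilde p=p_c$ on $c$. The first numerator in (18) is the sum of
$$\begin{aligned}
\rho_1&=L\{(\tilde p-p)(P_n+P)\},&
\rho_2&=L\{p(P_n-P)\}-pL(P_n-P),\\
\rho_3&=2\{L(pf)-pf\}-p(\bar w^2-u^2),&
\rho_4&=\sum_{c\text{ full}}p_cP(c)(\hat L_c-L_c),\\
\rho_5&=-\sum_{c\text{ not full}}p_cP(c)L_c,&
\rho_6&=\frac2n\sum_c(\lceil T_c\rceil-T_c)\hat L_c.
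\end{aligned}$$
We bound $e_j=E\int_U\rho_j^2/w^2$ for each $j$.

(i) As $|\rho_1|\le C\varepsilon h(w^2+\bar w^2)$, we have $e_1\le C\varepsilon^2h^2$.

(ii) The Lipschitz property and the bound $|x|^2\varphi(x)\le Ch^{2-d}$ give $E\rho_2^2\le Ch^2\bar w^2/N$. By (8), $e_2\le Ch^2\tau_n$.

(iii) Factor the two differences of squares in $\rho_3$, and apply (10) to $p^{1/2}u$ and to $u$. This gives $e_3=o(h^2)$.

(iv) Given the cell counts, the points in cell $c$ are independent draws from $P(\cdot\mid c)$, and different cells are independent. The oscillation of $\varphi(z-\cdot)$ on a cell is at most $C\varepsilon h^{-d}$. Its variance under $P(\cdot\mid c)$ is thus at most $C\varepsilon h^{-d}L_c(z)$. Using $n_c\ge nP(c)/2$ on full cells, we obtain $E\rho_4^2\le C\varepsilon\bar w^2/N$. Hence $e_4\le C\varepsilon\tau_n$.

(v) The Cauchy–Schwarz inequality gives
$$\rho_5^2\le\bar w^2\sum_{c\text{ not full}}P(c)L_c,\qquad
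\rho_6^2\le\frac{4w^2}n\sum_{c:n_c\ge1}\frac{\hat L_c}{n_c}.$$
For binomial counts,
$$\Pr(n_c<\lambda_c/2)\le e^{-\lambda_c/8},\qquad E(n_c^{-1};\,n_c\ge1)\le\min(\lambda_c,2/\lambda_c).$$
If $\bar f$ denotes the cell average of $f$, it follows that
$$e_5+e_6\le C\sum_c\frac{P(c)}{(1+\lambda_c)^2}=C\int\frac{f}{(1+\varepsilon^dN\bar f)^2}.$$
The integral over $\{\bar f\ge f/4\}$ is $o(\gamma)$ by (8). On the remaining set, the cell average $\bar u$ of $u$ satisfies $\bar u\le\bar f^{1/2}<u/2$, so that $f\le4(u-\bar u)^2$. Poincaré's inequality on the cells bounds this part by $C\varepsilon^2h^2$.

These estimates prove (17).

*Step 5. The lower bound.* By (17), $E\|w(q-p)\|^2=E\|s-pw\|^2\to0$. Hence $q-p$ is negligible. Since $q\ge\alpha$ and $J\nu\le2^d$,
$$Q\le2^d\iint\phi_h(z-z')\frac{(pu-p'u')^2}{qq'}+C\|s-pu\|^2.$$
Substitute $z'=z+ht$ and apply (9) to $pu$. For each fixed $t$, the function $1/\{q(z)q(z+ht)\}-1/p(z)^2$ is negligible. Dominated convergence therefore gives
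$$EQ\le2^dh^2\Theta(p)+C\varepsilon\gamma+o(\gamma),\qquad \Theta(p)=\int|\nabla u+u\nabla\log p|^2.$$
In particular, $EQ\to0$. Combining (3), (12), (14) and (16), we obtain
$$EM_n\ge1+\gamma-2^dh^2\Theta(p)-C\varepsilon\gamma-o(\gamma).\tag{19}$$

It remains to make $\Theta(p)$ small. For $\sigma,\eta>0$, define
$$f_\sigma=\phi_\sigma*f,\qquad\psi=\phi_\sigma*\log(f_\sigma+\eta),\qquad Z=\int\frac{|\nabla f_\sigma|^2}{f_\sigma+\eta}.$$
The function $\psi$ is smooth and bounded, with bounded gradient. A sufficiently small multiple of $e^{-\psi/2}$ is therefore an admissible $p$, for some $\alpha>0$.

Symmetry of convolution gives $\int\nabla f\cdot\nabla\psi=Z$, and Jensen's inequality gives $\int f|\nabla\psi|^2\le Z$. Hence
$$4\Theta(p)=I(f)-2\int\nabla f\cdot\nabla\psi+\int f|\nabla\psi|^2\le I(f)-Z.$$
As $\sigma,\eta\to0$, we have $f_\sigma\to f$ and $\nabla f_\sigma\to\nabla f$ almost everywhere, because $\nabla f=2u\nabla u$ is integrable. Fatou's lemma gives $\liminf Z\ge I(f)$, so $\Theta(p)\to0$.

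In (19), let $n\to\infty$, then $\varepsilon\to0$, and then $\Theta(p)\to0$. This gives $E(M_n-1-\gamma)\ge-o(\gamma)$. Together with (15), it proves that $E|M_n-1-\gamma|=o(\gamma)$.

Finally, assume (c4), and let the responses be independent with probabilities $a_i=p(x_i)$. Now
$$s-pu=p(w-u)+\frac{\rho_2+L(pf)-p\bar w^2}{w}.$$
Step 1, estimates (ii) and (iii), and the bound outside $U$ give $E\|s-pu\|^2=o(h^2)$. Lemma 2 applies with $\theta=1$, and its error has mean $o(h^2)$ by (11). The argument leading to (19) yields
$$\liminf_{n\to\infty}h^{-2}E(n^*/n-1)\ge I(f)/8-2^d\Theta(p).$$
Choosing $p$ with $\Theta(p)$ small proves the last assertion of Theorem 2. ∎
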